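# PSD Representations with Fewer Base Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of inference with a Gaussian positive semi-definite (PSD) model is governed by its number of base points. Rudi and Ciliberto proved that $O(\varepsilon^{-d/\beta}\log^{d/2}(1/\varepsilon))$ points approximate, with $L^2$ error $\varepsilon$, any density on $(-1,1)^d$ that is a sum of squares of bounded functions of Sobolev smoothness $\beta$. The exponent $d/\beta$ is that of linear approximation and has been regarded as optimal. We show that it is optimal only for $d=1$. Under the same assumption we lower it for every $d\ge2$ and every $\beta>0$, by a factor that tends to two as $\beta/d$ grows. For strictly positive Hölder densities in dimension $d\geq 2$ we determine the exact exponent, which is $\max\{d/(2\beta),\,d/\beta-2\}$.

## 1 Introduction

Probabilistic inference needs density models that are non-negative, accurate, and easy to integrate and multiply. PSD models, introduced by Marteau-Ferey, Bach and Rudi [2], are positive semi-definite quadratic forms in $m$ kernel functions. Rudi and Ciliberto [1] showed that for the Gaussian kernel the sum and product rules reduce to matrix operations. PSD models have since been used for sampling [3], imputation [4] and learning mixtures [5]. Since these operations act on $m\times m$ matrices, it matters how small $m$ can be.

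The main theorem of [1] gives error $\varepsilon$ with $m=O(\varepsilon^{-d/\beta}\log^{d/2}(1/\varepsilon))$ for a large class of $\beta$-smooth densities. The later bounds known to us, [3, Props. 1 and 2] and [4, Thm. 5.1], have the same exponent. It agrees with the best exponent for linear spaces of dimension $m$.

However, a PSD model has about $m^2/2$ coefficients, while the approximants of [1] have bounded rank and use few of these degrees of freedom. In this paper we show that models of large rank are polynomially more concise as soon as $d\ge2$.

**Contributions.**

*i)* Under exactly the assumption of [1], we lower the exponent for all $d\ge2$ and $\beta>0$ (Thm. 1).

*ii)* For strictly positive densities we reach the exponent $\kappa_*=\max\{d/(2\beta),\,d/\beta-2\}$ (Thm. 2). For $\beta>d/4$ the number of points is the square root of the previous one.

*iii)* We prove that no choice of base points, bandwidths and coefficients beats $\kappa_*$, and that the exponent of [1] is sharp for $d=1$ (Thm. 3).

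**Summary of the results.** The table lists the exponents of $1/\varepsilon$ in the number of base points. The exponent $\kappa$ is defined in (2).

| Densities | Previous | Upper bound | Lower bound |
|---|---|---|---|
| Assumption 1, $d\ge2$ | $d/\beta$ | $\kappa<d/\beta$ | $\kappa_*$ |
| Assumption 1, positive, $\beta>d/2$, $d\ge2$ | $d/\beta$ | $d/(2\beta)$ | $d/(2\beta)$ |
| $C^\beta$, positive, $d\ge2$ | $d/\beta$ | $\kappa_*$ | $\kappa_*$ |
| Assumption 1, $d=1$ | $1/\beta$ | $1/\beta$ | $1/\beta$ |

Several ingredients come from earlier work. The fact that $m$ frequencies can have order $m^2$ differences is used in array processing [6], and sums of squares with sparse spectrum are studied in [7]. We pass from frequencies to Gaussians by clustering the centres, as Mhaskar does [8], or by Poisson summation, as in [9]. Lemma C.2 is the kernel inversion argument of [10, 11], and the weights in Prop. D.1 are chosen as in randomized multilevel Monte Carlo [12]. The lower bounds use sign counting [13, 14] and Maurey's sampling argument [15]. The argument for $d=1$ is related to Bernstein inequalities for sums of Gaussians [16].

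**Notation.** Throughout, $\mathcal X=(-1,1)^d$. The Sobolev space is $W_2^\beta(\mathcal X)$. The Hölder space $C^\beta(\mathcal X)$ consists of the functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $d$, on fixed exponents and on the bounds assumed for the target, but never on $\varepsilon$ or on frequency scales.

## 2 PSD Models

For $\eta\in(0,\infty)^d$ let $k_\eta(x,x')=\exp(-\sum_t\eta_t(x_t-x'_t)^2)$. A scalar $\eta$ means that all entries are equal. A *Gaussian PSD model*, or simply a *model*, is a function
$$\hat p(x)=\sum_{i,j=1}^mA_{ij}\,k_\eta(x,x_i)\,k_\eta(x,x_j),$$
with base points $x_i\in\mathbb R^d$ and a real matrix $A\succeq0$. Its rank is the rank of $A$. We write $m(p,\varepsilon)$ for the least number of base points of a model with $\|p-\hat p\|_{L^2(\mathcal X)}\le\varepsilon$.

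**Remark 1 (Complex squares are allowed).** If $g_j=\sum_ic_{ji}k_\eta(\cdot,x_i)$ with $c_j\in\mathbb C^m$, then $\sum_j|g_j|^2$ is a model, with $A=\operatorname{Re}\sum_jc_jc_j^*$. The number of squares does not affect $m$.

**Remark 2 (Two lines generate the plane).** For $d=2$,
$$2+2\cos(\xi_1x_1+\xi_2x_2+\phi)=\big|e^{-i\xi_1x_1}+e^{i\phi}e^{i\xi_2x_2}\big|^2 .\tag{1}$$
Thus $O(N)$ univariate features produce all integer frequencies of size at most $N$, at the price of an additive constant. Up to a common Gaussian factor, these features can be approximated with $O(N)$ base points on the two axes.

## 3 Representation power of PSD models

We first treat the class of [1], then strictly positive densities, and finally lower bounds.

### 3.1 Approximation of sums of squares

**Assumption 1** ([1]). There are $\beta>0$, $q\in\mathbb N$ and $f_1,\dots,f_q\in W_2^\beta(\mathcal X)\cap L^\infty(\mathcal X)$ such that the density is $p=\sum_jf_j^2$.

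Define
$$\kappa=\begin{cases}\dfrac d\beta-\dfrac13,&0<\beta\le 3d/8,\\[2mm]\dfrac d\beta-\dfrac{4d}{8\beta+9d},&3d/8\le\beta\le3d/4,\\[2mm]\dfrac d\beta\cdot\dfrac{4\beta+d}{8\beta-d},&\beta\ge3d/4.\end{cases}\tag{2}$$

**Theorem 1 (Conciseness under Assumption 1).** *Let $p$ satisfy Assumption 1. If $d\ge2$, then*
$$m(p,\varepsilon)=O(\varepsilon^{-\kappa'})\qquad\text{for every }\kappa'>\kappa,$$
*and $\kappa'=\kappa$ is allowed when $\beta\ge3d/4$. If $d=1$, then $m(p,\varepsilon)=O(\varepsilon^{-1/\beta})$.*

The proof is in Appendix D. Since $\kappa<d/\beta$, this improves [1, Thm. 6] by a power of $\varepsilon$ whenever $d\ge2$. For $\beta=d$, for instance, $\varepsilon^{-1}\log^{d/2}(1/\varepsilon)$ becomes $\varepsilon^{-5/7}$.

The difficulty is that $p$ may vanish, so it cannot absorb the constant in (1). Instead we write an approximation $F$ of $f_j$ as a convex combination $F=\sum_\nu\tau_\nu v_\nu$ of complex functions. Then
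$$\sum_\nu\tau_\nu|v_\nu|^2=F^2+W,\qquad W=\sum_\nu\tau_\nu|v_\nu-F|^2 .\tag{3}$$
The left side does not change when the spectrum of each $v_\nu$ is translated separately. We choose the $v_\nu$ so that the variance $W$ is small and all the spectra can be translated into one small set.

### 3.2 Approximation of positive densities

**Theorem 2 (Conciseness for positive densities).** *Let $d\ge2$ and let $p$ be a density with $\inf_{\mathcal X}p>0$. Assume that either*

*(a) $p\in C^\beta(\mathcal X)$ with $\beta>0$, or*

*(b) $p\in W_2^\beta(\mathcal X)$ with $\beta>d/2$.*

*Then*
$$m(p,\varepsilon)=O(\varepsilon^{-\kappa_*}),\qquad\kappa_*=\max\Big\{\frac d{2\beta},\ \frac d\beta-2\Big\},$$
*with an additional factor $\log(1/\varepsilon)$ in the single case $\beta=d/4$.*

The proof is in Appendix E. For $\beta>d/2$ the space $W_2^\beta(\mathcal X)$ is an algebra, so (b) covers every density that satisfies Assumption 1 and is bounded away from zero.

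**Remark 3 (Learning).** Let $\tilde p$ be any estimator of $p$ and let $m\ge m(p,\varepsilon)$. Choose a model $\hat p$ with $m$ base points whose $L^2(\mathcal X)$ distance to $\tilde p$ is within $\varepsilon$ of the infimum. The triangle inequality gives $\|\hat p-p\|\le2\|\tilde p-p\|+2\varepsilon$. In case (b), the learning rate of [1, Thm. 7] from $n$ samples is therefore attained with $O(n^{d/(4\beta+2d)})$ base points, in place of about $n^{d/(2\beta+d)}$.

### 3.3 Lower bounds

Let $\mathcal P_\beta$ be the set of densities on $\mathcal X$ with $p\ge2^{-d-1}$ and
$$\|p\|_{C^\beta}+\|p\|_{W_2^\beta}+\|\sqrt p\|_{W_2^\beta}\le C_{\beta,d},$$
where $C_{\beta,d}$ is a sufficiently large constant. These densities satisfy Assumption 1 with $q=1$, and our upper bounds are uniform over them.

**Theorem 3 (Limits of conciseness).** *Let $\beta>0$. The following hold for all sufficiently small $\varepsilon$.*

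*(a) If $d\ge2$, then $\sup_{p\in\mathcal P_\beta}m(p,\varepsilon)\gtrsim\varepsilon^{-\kappa_*}$.*

*(b) If $d=1$, then $\sup_{p\in\mathcal P_\beta}m(p,\varepsilon)\gtrsim\varepsilon^{-1/\beta+\delta}$ for every fixed $\delta>0$.*

The proof is in Appendix F. Thus Thm. 2 is sharp up to constants, apart from the logarithm at $\beta=d/4$. Prop. F.1 also shows that large rank is necessary: models of bounded rank cannot improve the exponent $d/\beta$.

## 4 Discussion

In dimension at least two, the off-diagonal entries of a Gaussian PSD model save a power of $\varepsilon$ in the number of base points. For positive densities of Hölder smoothness $\beta>d/4$ the saving is exactly quadratic.

**Future Directions.** *i)* For the full class of Assumption 1 we only locate the optimal exponent in $[\kappa_*,\kappa]$. The ratio $\kappa/\kappa_*$ tends to one as $\beta/d\to0$ and as $\beta/d\to\infty$, but we do not know the exact value. *ii)* The analysis of [1] also applies to random base points and controls the norm of the model. Our base points are structured, and the entries of $A$ may be very large. It is open how much of the saving survives under a polynomial bound on $A$.

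# Appendix

Appendix A fixes notation. Appendix B converts sets of frequencies into base points, and Appendix C constructs small sets of frequencies. Appendices D, E and F prove Thms. 1, 2 and 3.

## A Notation and definitions

**Spectra.** The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized measure. Put $e_\xi(x)=e^{i\xi^\top x}$ for $\xi\in\mathbb R^d$. For a finite sum $g=\sum c_\xi e_\xi$, let $\operatorname{spec}g=\{\xi:c_\xi\ne0\}$ and $\|g\|_{\mathbb A}=\sum|c_\xi|$. It is a trigonometric polynomial if $\operatorname{spec}g\subset\mathbb Z^d$. Its degree is the largest $|\xi|_\infty$ in its spectrum.

A *box* is a set $\{\xi:|\theta_t^\top\xi|\le V_t,\ t=1,\dots,d\}$ with orthonormal axes $\theta_t$ and *widths* $V_t\ge0$. A *segment* is a box with only one non-zero width.

A function is *carried* by $\Lambda\subset\mathbb R^d$ if it is a finite sum $\sum_j|g_j|^2$, where each $g_j$ is a trigonometric polynomial with spectrum in some translate $a_j+\Lambda$. If $S$ and $S'$ are carried by $\Lambda$ and $\Lambda'$, then $S+S'$ is carried by $\Lambda\cup\Lambda'$.

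**Extensions.** A function in $W_2^\beta(\mathcal X)\cap L^\infty(\mathcal X)$, or in $C^\beta(\mathcal X)$, is the restriction of a function in the same space on $\mathbb T^d$, with comparable norm. This follows from the extension theorems of [17, Ch. VI], with interpolation for fractional Sobolev orders, after a cutoff and periodization.

**Dyadic blocks.** A compactly supported Lipschitz function $\psi$ on $\mathbb R$ has an integrable Fourier transform. Hence the multiplier $\psi(\xi_t/K)$ is bounded on $L^\infty(\mathbb T^d)$, uniformly in $K$.

Let $\varphi(u)=\min\{1,(2-|u|)_+\}$, and let $P_K$ be the multiplier $\prod_t\varphi(\xi_t/K)$. Changing one factor at a time gives $P_{2K}-P_K=\sum_{i=1}^d\Delta_{K,i}$, where $\Delta_{K,i}$ is the multiplier
$$\big(\varphi(\xi_i/2K)-\varphi(\xi_i/K)\big)\prod_{t<i}\varphi(\xi_t/2K)\prod_{t>i}\varphi(\xi_t/K).$$
For real $f$, the function $\Delta_{K,i}f$ is a *$K$-block*. By this we mean a real trigonometric polynomial with spectrum in $\{|\xi_i|\ge K,\ |\xi|_\infty\le4K\}$ for some $i$. The operators $I-P_K$ and $\Delta_{K,i}$ annihilate polynomials of degree at most $K$. Parseval's identity and Jackson's theorem therefore give
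$$\|f-P_Kf\|+\|\Delta_{K,i}f\|\lesssim K^{-\beta},\tag{A.1}$$
in $\|\cdot\|_2$ for $f\in W_2^\beta$ and in $\|\cdot\|_\infty$ for $f\in C^\beta$. A number is *dyadic* if it belongs to $\{1,2,4,\dots\}$. All sums over $K$ are over dyadic values.

**Perturbation of squares.** If $|g_j|\le b_j$ and $|g_j-\hat g_j|\lesssim\delta b_j$ on $\mathcal X$, with $\delta\le1$, then
$$\Big|\sum_j|g_j|^2-\sum_j|\hat g_j|^2\Big|\lesssim\delta\sum_jb_j^2\quad\text{on }\mathcal X.\tag{A.2}$$

**A local norm.** For dyadic $L$, let $Q$ range over the $(2L)^d$ cubes of side $1/L$ that tile $\mathcal X$, and set $\|g\|_*^2=\sum_Q\|g\|_{L^4(Q)}^2$.

**Lemma A.1.** *Let $g$ be a trigonometric polynomial with spectrum in $a+B$, where $B$ is an axis-parallel box with widths $V_t\ge L$. Then $\|g\|_*^2\lesssim(V_1\cdots V_d)^{1/2}\|g\|_2^2$.*

*Proof.* On an interval $I$ of length $1/V$ we have $\sup_I|u|^2\lesssim V\int_I(|u|^2+V^{-2}|u'|^2)$. Every point of $Q$ lies in a rectangle contained in $Q$ with sides $1/V_t$. Applying the inequality to $b=e_{-a}g$ in each variable gives
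$$\sup_Q|g|^2\lesssim V_1\cdots V_d\sum_{\alpha\in\{0,1\}^d}\prod_tV_t^{-2\alpha_t}\int_Q|\partial^\alpha b|^2 .$$
By Parseval, $\|e_a\partial^\alpha b\|_2\le\prod_tV_t^{\alpha_t}\|g\|_2$. Hence $\sum_Q\sup_Q|g|^2\lesssim V_1\cdots V_d\|g\|_2^2$. Now use $\|g\|_{L^4(Q)}^2\le\|g\|_{L^\infty(Q)}\|g\|_{L^2(Q)}$ and the Cauchy–Schwarz inequality. ∎

## B From frequencies to base points

Put $w(x)=e^{-|x|^2}$. Spans are taken over $\mathbb C$.

**Lemma B.1 (Wide Gaussians).** *Let $\ell,V\ge1$, and let $S$ be carried by a finite union of boxes $B$ with widths $V_t(B)\le V$. There is a model $\hat p$ with $\eta=1$ and*
$$m\lesssim\sum_B\ \prod_{t:\,V_t(B)>0}(V_t(B)+\ell)$$
*base points such that $\|w^2S-\hat p\|_{L^\infty(\mathcal X)}\lesssim e^{-\ell}V^d\int_{\mathbb T^d}S$.*

*Proof.* Fix a box and put $y_t=\theta_t^\top x$, so that $|y_t|\le\sqrt d$ on $\mathcal X$. For $\xi$ in the box, $e_\xi=\prod_te^{i(\theta_t^\top\xi)y_t}$. Replace each factor by its Taylor polynomial of degree $n_t=\lceil e^2\sqrt d\,V_t+\ell\rceil$, taking $n_t=0$ if $V_t=0$. Each factor changes by at most $e^{-\ell}$.

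Next replace $y_t$ by $(e^{\delta y_t}-1)/\delta$. For small enough $\delta>0$ this adds an error of at most $e^{-\ell}$, uniformly in $x$ and $\xi$. The result is a combination of the functions $e^{\lambda^\top x}$ with $\lambda=\delta\sum_tj_t\theta_t$ and $0\le j_t\le n_t$. Moreover, $w(x)e^{\lambda^\top x}$ is a multiple of $k_1(x,\lambda/2)$. Take these points $\lambda/2$, for all the boxes, as base points.

Write $S=\sum_j|g_j|^2$ with translations $a_j$. By linearity, $we_{-a_j}g_j$ is within $O(e^{-\ell}\|g_j\|_{\mathbb A})$ of the span of the Gaussians. Also $\|g_j\|_{\mathbb A}^2\lesssim V^d\|g_j\|_2^2$ and $\sum_j\|g_j\|_2^2=\int S$. Conclude by (A.2) and Remark 1. ∎

The next lemma lets us pay for high frequencies only near a prescribed set.

**Lemma B.2 (Narrow Gaussians).** *Let $1\le\ell\le L$, $\eta=L^2/\ell$ and $\emptyset\ne\Omega\subset\mathcal X$. There is $\chi_\Omega:\mathbb R^d\to[0,1]$, with $1-\chi_\Omega\lesssim e^{-\ell}$ on $\Omega$, that has the following property.*

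*Given a box with axes $\theta_t$ and widths $L\le V_t\le V$, let $Z$ consist of the points of the lattice $\sum_t\mathbb Z\,\theta_t/V_t$ within distance $C_dV\ell/L^2$ of $\Omega$. For every $\xi$ in the box, $\chi_\Omega e_\xi$ is within $O(L^de^{-\ell})$ of $\operatorname{span}\{k_\eta(\cdot,z):z\in Z\}$, uniformly on $\mathbb R^d$.*

*Proof.* **Step 1. One wave packet.** In one dimension, completing the square gives
$$\int_{\mathbb R} e^{-(x-z)^2}e^{-z^2+2i\xi z}\,dz=\sqrt{\pi/2}\;e^{-\xi^2/2}\,e^{-x^2/2+i\xi x}.$$
Let $|\xi|\le K$ with $K\ge1$. Multiply by $\sqrt{2/\pi}\,e^{\xi^2/2}$ and replace the integral by its Riemann sum over any translate of $\mathbb Z/K$. By Poisson summation the error is at most
$$\sum_{n\ne0}e^{(\xi^2-(\xi-\pi nK)^2)/2}\le\sum_{n\ne0}e^{-(4n^2-1)K^2/2}\lesssim e^{-K^2}.$$
Discarding the nodes with $|z|>2K$ costs at most $e^{K^2/2-2K^2}K^{-1}\sum_ze^{-z^2/2}\lesssim e^{-K^2}$.

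Now rescale, translate, and multiply over the axes, with $K=V_t/\sqrt\eta\ge\sqrt\ell$. It follows that $e_\xi(x)e^{-\eta|x-y|^2/2}$ is uniformly within $O(e^{-\ell})$ of a combination of the $k_\eta(x,z)$, over lattice points with $|z-y|\le2\sqrt d\,V/\eta$. The coefficients are bounded measurable functions of $y$.

**Step 2. Averaging.** Let $\Omega^+\subset[-3,3]^d$ be the open $2\ell/L$-neighbourhood of $\Omega$, and put
$$\chi_\Omega(x)=(\eta/2\pi)^{d/2}\int_{\Omega^+}e^{-\eta|x-y|^2/2}\,dy .$$
On $\Omega$, the quantity $1-\chi_\Omega$ is at most the probability that a standard Gaussian vector has squared norm at least $4\ell$. This probability is at most $2^{d/2}e^{-\ell}$. Integrating Step 1 over $y\in\Omega^+$ proves the claim, since $\eta^{d/2}\le L^d$ and $\ell/L\le V\ell/L^2$. ∎

## C Splitting the spectrum

The following lemma extends Remark 2 to every $d\ge2$. The square function bounds in it are classical, and we include their short proof.

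**Lemma C.1 (Segments plus a box).** *Let $d\ge2$, $1\le L\le K$ and $H=\sqrt{KL}$, and let $g$ be a $K$-block. There exist*

- *an axis-parallel box $B$ with widths $2L,4K,4H,\dots,4H$ in some order,*
- *$O((K/L)^{(d-2)/2})$ segments of length $O(K)$,*
- *a decomposition $g=\sum_sg_s$ into $r\lesssim(K/L)^{d/2}$ trigonometric polynomials,*

*such that $\operatorname{spec}g_s\subset a_s+B$ with $a_s$ on one of the segments, and*
$$\sum_s\|g_s\|_2^2\le\|g\|_2^2,\qquad\sum_s|g_s(x)|^2\le\|g\|_\infty^2\quad\text{for all }x.$$
*If $L=1$, the width $2L$ can be replaced by $0$.*

*Proof.* Permute the coordinates so that $|\xi_1|\ge K$ on $\operatorname{spec}g$. Let $\psi(u)=(1-|u|)_+$. For $s=(s_1,s_3,\dots,s_d)\in\mathbb Z^{d-1}$, obtain $g_s$ from $g$ by the multiplier
$$\psi(\xi_1/L-s_1)\prod_{t\ge3}\psi(\xi_t/H-s_t).$$
These multipliers are non-negative and sum to one. This gives $g=\sum_s g_s$ and the first inequality. We keep only the non-zero pieces, whose number is $O((K/L)(K/H)^{d-2})=O((K/L)^{d/2})$.

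The segments are $\{u(1,0,\alpha_3,\dots,\alpha_d):|u|\le4K\}$, with $\alpha_t\in(H/K)\mathbb Z\cap[-5,5]$. For each piece choose $\zeta\in\operatorname{spec}g_s$. Let $\alpha_t$ be a grid value nearest to $\zeta_t/\zeta_1\in[-4,4]$, and put $a=a_s=\zeta_1(1,0,\alpha_3,\dots,\alpha_d)$. For $\xi\in\operatorname{spec}g_s$ and $t\ge3$, the coordinates of $\xi-a$ satisfy
$$|(\xi-a)_1|\le2L,\qquad|(\xi-a)_2|\le4K,\qquad|(\xi-a)_t|\le2H+4K\cdot\frac H{2K}=4H .$$
If $L=1$, then $\xi_1=s_1=\zeta_1$.

For the last inequality, let $\Phi(y)=\prod_{t\ne2}(1-\cos y_t)/(\pi y_t^2)$ on $\mathbb R^{d-1}$. Its Fourier transform is the tensor power of $\psi$. Hence
$$g_s(x)=\int_{\mathbb R^{d-1}} g\big(x-(y_1/L,0,y_3/H,\dots,y_d/H)\big)\,\Phi(y)\,e^{is^\top y}\,dy .$$
Poisson summation gives $(2\pi)^{d-1}\sum_n\Phi(y+2\pi n)=1$. After periodization in $y$, the numbers $g_s(x)$ are therefore the Fourier coefficients of a function bounded by $\|g\|_\infty$. Apply Bessel's inequality. ∎

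**Lemma C.2.** *There is $C_0=C_0(d)$ such that, if $G$ is a real trigonometric polynomial with spectrum in an axis-parallel box $B$, then $C_0\|G\|_\infty-G$ is carried by $B$.*

*Proof.* Let $n_t=\lfloor V_t(B)\rfloor$ and $D=\prod_t(2n_t+1)^{-1/2}\sum_{\xi\in B\cap\mathbb Z^d}e_\xi$. The Fourier coefficients of $|D|^2$ are $\prod_t(1-|\xi_t|/(2n_t+1))_+$.

Fix an even, compactly supported Lipschitz function $\mu$ that equals $1/(1-|u|)$ on $[-\frac12,\frac12]$. Apply the multiplier $\prod_t\mu(\xi_t/(2n_t+1))$ to $G$ and call the result $\tilde G$. Then $\tilde G$ is real, $\|\tilde G\|_\infty\le C_0\|G\|_\infty$, and
$$C_0\|G\|_\infty-G(x)=\int_{\mathbb T^d}\big(C_0\|G\|_\infty-\tilde G(y)\big)\,|D(x-y)|^2\,dy .$$
The right side is a positive semi-definite Hermitian form in $(e_\xi(x))_{\xi\in B\cap\mathbb Z^d}$. Diagonalizing it gives a finite sum of squares. ∎

## D Approximation of a sum of squares

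### D.1 A convex combination with small variance

**Proposition D.1.** *Let $d\ge2$, let $f\in W_2^\beta(\mathbb T^d)$ be real, and fix $\gamma\ge\beta$ with $\gamma>3d/8$. Let $L\le N$ be dyadic and put $F=P_Nf$. There are finitely many weights $\tau_\nu>0$ with sum one, and trigonometric polynomials $v_\nu$ with $\sum_\nu\tau_\nu v_\nu=F$, such that:*

*(i) $\operatorname{spec}v_\nu\subset a_\nu+\Lambda$ with $|a_\nu|\lesssim N$, where $\Lambda$ is a union of boxes whose widths lie in $[L,CN]$ and whose volumes sum to $O((NL)^{d/2})$;*

*(ii) $\sum_\nu\tau_\nu\|v_\nu\|_{\mathbb A}^2\lesssim N^{C}$ for a constant $C$;*

*(iii) the variance $W$ in (3) satisfies, over the cubes $Q$ of side $1/L$,*
$$\sum_Q\|W\|_{L^2(Q)}\lesssim N^{d/2-2\beta}(N/L)^{\gamma-d/8}.$$

*Proof.* **Step 1. Construction.** Let $M$ be dyadic with $\sqrt{NL}\le M<2\sqrt{NL}$. Then $M\le N$ and
$$F=P_Mf+\sum_{M\le K<N}\sum_i\Delta_{K,i}f .$$
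Put $\omega=(\gamma-d/4)/(\gamma-d/8)\in(0,1)$. For $M\le K<N$, let $L_K$ be the largest dyadic number not exceeding $L(N/K)^\omega$. Then $L\le L_K\le M\le K$. Define
$$u_K=P_{L_K}f,\qquad t_K=c\,(L_K/K)^{\gamma-3d/8}.$$
Since $L_K/K\le M/K$, a small constant $c$ ensures $d\sum_Kt_K\le\frac12$.

Split each non-zero block $g=\Delta_{K,i}f$ into $r$ pieces by Lemma C.1, with parameter $L_K$. Each piece $g_s$ gives one index $\nu$, with
$$\tau_\nu=t_K/r,\qquad v_\nu=u_K+(r/t_K)\,g_s .$$
The block then contributes $t_Ku_K+g$ to $\sum_\nu\tau_\nu v_\nu$. Add one more index, with
$$\tau_0=1-\sum_{\text{blocks}}t_K\ge\tfrac12,\qquad v_0=\tau_0^{-1}\Big(P_Mf-\sum_{\text{blocks}}t_Ku_K\Big).$$
Then $\sum_\nu\tau_\nu v_\nu=F$. All degrees are $O(N)$ and $r/t_K\lesssim N^{d/2+\gamma}$, which gives (ii).

**Step 2. The spectra.** The function $v_0$ has degree at most $2M$, so it needs a cube of volume $O((NL)^{d/2})$. For the other indices,
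$$\operatorname{spec}v_\nu-a_s\subset B\cup\big(-a_s+[-2L_K,2L_K]^d\big).$$
The last set lies in a box around the segment containing $\pm a_s$, with one width of order $K$ and the others of order $L_K$. For one block, the total volume of $B$ and these boxes is
$$O\big((KL_K)^{d/2}+(K/L_K)^{(d-2)/2}KL_K^{d-1}\big)=O\big((KL_K)^{d/2}\big).$$
Since $KL_K\le NL(K/N)^{1-\omega}$, summing over $K$ gives (i).

**Step 3. The variance.** The triangle inequality gives
$$\sum_Q\|W\|_{L^2(Q)}\le\sum_\nu\tau_\nu\|v_\nu-F\|_*^2.$$
Because $\tau_0(v_0-F)=-\sum_{\nu\ne0}\tau_\nu(v_\nu-F)$, the Cauchy–Schwarz inequality bounds the term $\nu=0$ by the sum of the others.

Put $E=N^{\gamma-\beta}$. By (A.1), $\|\Delta_{K,i}f\|_2\lesssim EK^{-\gamma}$ for $K\le N$. Lemma A.1, applied to each block of $F-u_K$, gives
$$\|F-u_K\|_*\lesssim E\sum_{L_K\le K'<N}(K')^{d/4-\gamma}\lesssim EL_K^{d/4-\gamma}.$$
Lemmas A.1 and C.1 also give $\sum_s\|g_s\|_*^2\lesssim(KL_K)^{d/4}E^2K^{-2\gamma}$. The indices of one block therefore contribute at most a constant times
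$$E^2\Big(t_KL_K^{d/2-2\gamma}+t_K^{-1}(K/L_K)^{d/2}(KL_K)^{d/4}K^{-2\gamma}\Big)\asymp E^2K^{3d/8-\gamma}L_K^{d/8-\gamma}.$$
By the choice of $\omega$, this is of order $E^2N^{3d/8-\gamma}L^{d/8-\gamma}(K/N)^{d/8}$. Summing over $K<N$ gives (iii). ∎

### D.2 Proof of Thm. 1

Let $N\asymp\varepsilon^{-1/\beta}$ be large and dyadic, and let $\ell=C\log N$ with $C$ a sufficiently large constant. It suffices to approximate each $f_j^2$ within $O(N^{-\beta})$, using the same $\eta$ for all $j$, and to add the $q$ models. For $f\in W_2^\beta\cap L^\infty$ on $\mathbb T^d$ and $F=P_Nf$, we have
$$\|f^2-F^2\|_2\le\|f+F\|_\infty\|f-F\|_2\lesssim N^{-\beta}.\tag{D.1}$$

**Case 1. $d=1$.** Let $f$ extend $f_j/w$. The function $F^2$ is carried by $[-2N,2N]$. Lemma B.1 and (D.1) give the claim with $O(N)$ points.

**Case 2. $d\ge2$ and $\beta\ge3d/4$.** Let $f$ extend $f_j/w$. Apply Prop. D.1 with $\gamma=\beta$ and $L\asymp N^{3d/(8\beta-d)}$. By (iii), $\|W\|_{L^2(\mathcal X)}\lesssim N^{-\beta}$. By (3), $F^2+W$ is carried by $\Lambda$, and by (ii) its integral is polynomially bounded in $N$.

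All widths are at least $L\ge\ell$. Lemma B.1 therefore approximates $w^2(F^2+W)$ within $O(N^{-\beta})$ using
$$O\big((NL)^{d/2}\big)=O\big(N^{d(4\beta+d)/(8\beta-d)}\big)=O(\varepsilon^{-\kappa})$$
points. Together with (D.1), this proves the claim.

**Case 3. $d\ge2$ and $\beta<3d/4$.** Here we remove the variance on the cubes where it is largest. Let $f$ extend $f_j$. Fix $\gamma\in(3d/8,3d/4]$ with $\gamma\ge\beta$, and apply Prop. D.1 with
$$T:=N/L\asymp N^{8\beta/(8\gamma+9d)}.$$
Then $T\lesssim N^{2/5}$. For large $N$ we thus have $\ell\le L$ and $N\ell/L^2\le1$. We also have $J:=\lceil N^dT^{-5d/2}\rceil\asymp N^dT^{-5d/2}$ and $J\le L^d$.

**Step 1. Local correction.** Let $\Omega$ be the union of the $J$ cubes with the largest values of $\|W\|_{L^2(Q)}$. On every other cube this norm is at most $J^{-1}\sum_Q\|W\|_{L^2(Q)}$. Hence
$$\|W\|_{L^2(\mathcal X\setminus\Omega)}\le J^{-1/2}\sum_Q\|W\|_{L^2(Q)}\lesssim N^{-2\beta}T^{\gamma+9d/8}\lesssim N^{-\beta}.$$
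Take $\eta$ and $\chi_\Omega$ from Lemma B.2, and put $\tilde v_\nu=v_\nu-\chi_\Omega(v_\nu-F)$. These functions still average to $F$, so (3) gives
$$\sum_\nu\tau_\nu|e_{-a_\nu}\tilde v_\nu|^2=F^2+(1-\chi_\Omega)^2W.\tag{D.2}$$
Since $1-\chi_\Omega\lesssim e^{-\ell}$ on $\Omega$, the last term has $L^2(\mathcal X)$ norm $O(N^{-\beta})$.

**Step 2. Base points.** We approximate the two terms of
$$e_{-a_\nu}\tilde v_\nu=e_{-a_\nu}v_\nu-\chi_\Omega\,e_{-a_\nu}(v_\nu-F)$$
separately, with base points that do not depend on $\nu$.

The first term has spectrum in $\Lambda$. Apply Lemma B.2 to each box of $\Lambda$, with $\mathcal X$ in place of $\Omega$, and recall that $1-\chi_{\mathcal X}\lesssim e^{-\ell}$ on $\mathcal X$. The lattice points lie within distance $O(1)$ of $\mathcal X$, so their number is at most a constant times the volume of the box. In total this takes $O((NL)^{d/2})=O(N^dT^{-d/2})$ points.

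The function $e_{-a_\nu}(v_\nu-F)$ has spectrum in a cube of width $O(N)$. Apply Lemma B.2 to this cube and to $\Omega$. Each of the $J$ cubes of $\Omega$ requires $O((N\cdot N\ell/L^2)^d)=O(\ell^dT^{2d})$ points. In total this takes $O(\ell^dN^dT^{-d/2})$ points.

Now use (A.2) with $b_\nu=\sqrt{\tau_\nu}\,(2\|v_\nu\|_{\mathbb A}+\|F\|_{\mathbb A})$ and $\delta=L^de^{-\ell}$. By (ii) and Remark 1, we obtain a model that is within $O(N^{-\beta})$ of (D.2) on $\mathcal X$. By (D.1), it is within $O(N^{-\beta})$ of $f_j^2$ in $L^2(\mathcal X)$. Therefore
$$m(p,\varepsilon)\lesssim\varepsilon^{-d/\beta+4d/(8\gamma+9d)}\log^d(1/\varepsilon).$$
Take $\gamma=\beta$ if $\beta>3d/8$. Otherwise take $\gamma$ sufficiently close to $3d/8$. ∎

## E Approximation of a positive density

We prove Thm. 2. Let $h$ be a periodic extension of $p/w^2$, and fix $c>0$ with $h\ge2c$ on $\mathcal X$. Let $N$ and $\ell$ be as in Appendix D.2.

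**Step 1. A block plus a constant.** Split a non-zero block $g=\Delta_{K,i}h$ by Lemma C.1, with a parameter $L_K$ chosen below. Put $G=\sum_s|g_s|^2$ and $\lambda_g=(r\|G\|_\infty)^{1/2}$. Since $\sum_sg_s=g$ is real,
$$\sum_s\Big|\sqrt{\lambda_g/r}+\tfrac12\sqrt{r/\lambda_g}\;g_s\Big|^2=\lambda_g+g+\frac r{4\lambda_g}G .$$
The function inside the $s$-th square has spectrum in $a_s+(\{-a_s\}\cup B)$. Moreover $\operatorname{spec}G\subset2B$, so $\frac r{4\lambda_g}(C_0\|G\|_\infty-G)$ is carried by $2B$, by Lemma C.2. Adding the two shows that $g+C_1\lambda_g$ is carried by the union of $2B$ and the segments, where $C_1=1+C_0/4$.

**Step 2. The constants have a small sum.** In case (b), take $L_K=1$. Each $g_s$ has $O(K^{d/2})$ frequencies, so $\|G\|_\infty\lesssim K^{d/2}\|g\|_2^2$. Thus $\lambda_g\lesssim K^{d/2-\beta}$.

In case (a), Lemma C.1 and (A.1) give $\lambda_g\lesssim(K/L_K)^{d/4}K^{-\beta}$. If $\beta>d/4$, take $L_K=1$ again. If $\beta\le d/4$, take
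$$L_K=\min\big\{K,\ DN^{1-4\beta/d}(N/K)^{1/2}\big\}$$
with a constant $D\ge1$. For $K<N$ this gives $\lambda_g\lesssim K^{-\beta}+D^{-d/4}(K/N)^{d/8}$, with an implied constant independent of $D$.

In all cases $P_Kh\to h$ uniformly. We can therefore fix $D$ and a dyadic $K_0$, both independent of $N$, such that
$$C_1\sum_g\lambda_g\le c\qquad\text{and}\qquad P_{K_0}h\ge3c/2\ \text{ on }\mathcal X,$$
where the sum runs over the blocks with $K_0\le K<N$. By Step 1, the function $S_1=c+P_Nh-P_{K_0}h$ is carried by the union of the boxes and segments of these blocks.

**Step 3. The low frequencies.** Let $\Theta\in C^\infty(\mathbb R)$ agree with the square root on $[c/2,\infty)$, and put $u=\Theta(P_{K_0}h-c)$. This function is smooth and independent of $N$, so $\|u-P_{\sqrt N}u\|_\infty\lesssim N^{-\beta}$. On $\mathcal X$ we have $S_1+u^2=P_Nh$. Hence
$$S=S_1+(P_{\sqrt N}u)^2$$
satisfies $\|S-h\|_{L^2(\mathcal X)}\lesssim N^{-\beta}$ and $\|S\|_\infty\lesssim1$. Lemma B.1 now gives a model within $O(N^{-\beta})$ of $w^2h=p$.

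**Step 4. Counting the base points.** The square $(P_{\sqrt N}u)^2$ needs $O(N^{d/2})$ points. The blocks with $K\le\ell^2$ need $\ell^{O(1)}$ points in total. For a block with $K>\ell^2$, the segments need
$$O\big((K/L_K)^{(d-2)/2}K\big)=O\big((KL_K)^{d/2}\big)$$
points. The box $2B$ also needs $O((KL_K)^{d/2})$ points if $L_K=1$, when its first width is zero, or if $L_K\ge\ell$. Otherwise it needs at most $\ell$ times as many. For large $N$, this last possibility occurs only when $\beta=d/4$.

Finally, $\sum_{K<N}(KL_K)^{d/2}$ is $O(N^{d/2})$ if $\beta>d/4$ and $O(N^{d-2\beta})$ if $\beta\le d/4$. In both cases this is $O(\varepsilon^{-\kappa_*})$. ∎

## F Lower bounds

Fix $b\in C_c^\infty((0,1)^d)$ with $\int b=0$, $|b|\le1$, and $b=1$ on a set $U$ of positive measure. Divide $\mathcal X$ into $n=N^d$ *cells* of side $2/N$, indexed by $j\in\{0,\dots,N-1\}^d$. Let $b_j$ be the rescaled copy of $b$ in cell $j$. For $\sigma\in\{\pm1\}^n$ put
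$$p_\sigma=2^{-d}\Big(1+N^{-\beta}\sum_j\sigma_jb_j\Big).$$
For large $N$, both $p_\sigma-2^{-d}$ and $\sqrt{p_\sigma}-2^{-d/2}$ have compact support in $\mathcal X$, and their derivatives of each order $i$ are $O(N^{i-\beta})$. Interpolation between consecutive integer orders gives $p_\sigma\in\mathcal P_\beta$.

Every model can be written as $\hat p=\sum_ag_a^2$, where the $g_a$ are real combinations of its Gaussians and their number is the rank. We will use the random function $\Gamma=\sum_aZ_ag_a$, with independent standard normal $Z_a$. It satisfies
$$\mathbb E\,\Gamma(x)^2=\hat p(x),\qquad\operatorname{Var}\big(\Gamma(x)^2\big)=2\hat p(x)^2.\tag{F.1}$$

### F.1 Proof of Thm. 3(a)

Warren's theorem [13] states that $n$ real polynomials of degree at most $D$ in $P\le n$ variables realize at most $(4eDn/P)^P$ sign vectors in $\{\pm1\}^n$. The bound persists with the convention $\operatorname{sign}0=1$, since we may add a small positive constant to all the polynomials.

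**Proposition F.1.** *Let $d\ge2$ and fix $r\in\mathbb N$. There are $c_1,c_2>0$ such that for every large $N$ some $\sigma$ has the following property. Every model with $m$ base points, rank $\rho$ and $\|\hat p-p_\sigma\|_{L^2(\mathcal X)}<c_1N^{-\beta}$ satisfies*
$$m(\rho+N^{1/r})\ge c_2N^d .$$

*Proof.* **Step 1. A parametrization of bounded degree.** For $y\in(0,1)^d$, consider the grid $x^{(j)}=-\mathbf 1+2(y+j)/N$. Expanding the exponent gives
$$k_\eta(x^{(j)},x_i)=C_i\prod_te^{-4\eta_tj_t^2/N^2}z_{it}^{\,j_t},$$
where $C_i$ and $z_{it}$ do not depend on $j$. Write each $j_t$ with $r$ digits in base $R=\lceil N^{1/r}\rceil$. Treat the following as free variables:

- the $m\rho$ coefficients of the $g_a$, with the $C_i$ absorbed;
- the $dN$ numbers $e^{-4\eta_tu^2/N^2}$, for $0\le u<N$;
- the $mdrR$ numbers $z_{it}^{uR^l}$, for $0\le u<R$ and $0\le l<r$.

The $n$ numbers $\hat p(x^{(j)})-2^{-d}$ are then values of polynomials of degree at most $D=2(1+d+dr)$ in $P=m\rho+dN+mdrR$ variables. For given $N$, $m$ and $\rho$, these polynomials are the same for all models and all $y$.

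**Step 2. Counting.** Choose $\delta\in(0,1)$ with $(4eD/\delta)^\delta\le e^{1/16}$. Since $d\ge2$, we have $dN=o(n)$. So if $c_2$ is small and $N$ is large, then $m(\rho+N^{1/r})<c_2n$ implies $P\le\delta n$. There are at most $n^2$ such pairs $(m,\rho)$. By Warren's theorem, they produce at most $n^2e^{n/16}$ sign vectors in total.

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains a fraction at most $e^{-n/8}$ of $\{\pm1\}^n$. Hence some $\sigma$ differs from each of these sign vectors in at least $n/4$ places. For any model with $m(\rho+N^{1/r})<c_2n$ and any $y\in U$, it follows that $|\hat p-p_\sigma|\ge2^{-d}N^{-\beta}$ at $n/4$ or more grid points. Integrating over $y\in U$ gives $\|\hat p-p_\sigma\|_{L^2(\mathcal X)}\ge c_1N^{-\beta}$. ∎

To prove Thm. 3(a), fix $r$ with $1/r\le2\beta$. Let $N$ be the largest integer with $c_1N^{-\beta}>2\varepsilon$, and take $\sigma$ from the proposition. Suppose that $\hat p$ has $m$ base points and error at most $\varepsilon$. Then $\|\hat p\|_{L^2(\mathcal X)}\lesssim1$.

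By (F.1), the average of $n'$ independent copies of $\Gamma^2$ has mean squared distance $2\|\hat p\|_{L^2(\mathcal X)}^2/n'$ from $\hat p$. Taking $n'\asymp\varepsilon^{-2}$, we find a model on the same base points with error at most $2\varepsilon$ and rank $\rho\lesssim N^{2\beta}$. Its rank is also at most $m$. The proposition therefore gives both
$$mN^{2\beta}\gtrsim N^d\qquad\text{and}\qquad m^2+mN\gtrsim N^d .$$
Since $d\ge2$, we conclude that $m\gtrsim\max\{N^{d-2\beta},N^{d/2}\}\asymp\varepsilon^{-\kappa_*}$. ∎

### F.2 Proof of Thm. 3(b)

**Step 1. A model is smooth on many intervals.** Let $d=1$ and fix $r\in\mathbb N$. Let $\hat p$ have $m$ base points and satisfy $\int_{\mathcal X}\hat p\le2$. Divide $\mathcal X$ into $M=16(r+2)^2m$ equal intervals. We claim that $|\hat p^{(r)}|\lesssim m^r$ on the middle thirds of at least $M/2$ of them.

The function $e^{\eta x^2}\Gamma^{(i)}(x)$ is a sum of $m$ real exponentials, each multiplied by a polynomial of degree at most $i$. Such a sum either vanishes identically or has fewer than $(i+1)m$ real zeros [18, Part V, Problem 75]. So $\Gamma',\dots,\Gamma^{(r+1)}$ have at most $M/16$ sign changes in total. Consequently, for at least $3M/4$ intervals, the probability of containing such a sign change is at most $1/4$. Also, the mean of $\hat p$ is at most $4$ on at least $3M/4$ intervals.

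Let $I$ be one of the at least $M/2$ intervals with both properties. By Markov's inequality, with probability at least $1/2$ the functions $\Gamma,\dots,\Gamma^{(r)}$ are monotone on $I$ and the mean of $\Gamma^2$ on $I$ is at most $16$. On this event, for $x$ in the middle third and $i\le r$, the value $\Gamma^{(i)}(x)$ lies between the averages of $\Gamma^{(i)}$ against smooth probability densities supported in the two outer thirds. Take rescaled copies of one fixed density and integrate by parts $i$ times. This gives $|\Gamma^{(i)}(x)|\lesssim m^i$.

A centred normal variable whose absolute value is at most $t$ with probability at least $1/2$ has standard deviation at most $2t$. Hence $\sum_ag_a^{(i)}(x)^2\lesssim m^{2i}$ for $i\le r$. The Leibniz rule and the Cauchy–Schwarz inequality prove the claim.

**Step 2. Comparison with the target.** Take $\sigma\equiv1$. Since $b$ is not a polynomial, there is $c>0$, depending on $r$, with the following property. On any union of at least $N/12$ cells, $p_\sigma$ is at $L^2$ distance at least $2cN^{-\beta}$ from every function that is a polynomial of degree less than $r$ on each cell.

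Let $N$ be the largest integer with $cN^{-\beta}\ge\varepsilon$, and suppose that $\|\hat p-p_\sigma\|_{L^2(\mathcal X)}\le\varepsilon$. For small $\varepsilon$, Step 1 applies. If $N<12M$, then $m\gtrsim N$. Otherwise each middle third contains at least $N/(3M)-2\ge N/(6M)$ cells, so the bound of Step 1 holds on at least $N/12$ cells. On each of these, Taylor's formula puts $\hat p$ within $O((m/N)^r)$ of a polynomial of degree less than $r$. Thus $N^{-\beta}\lesssim(m/N)^r$.

In either case $m\gtrsim N^{1-\beta/r}\asymp\varepsilon^{-1/\beta+1/r}$. Taking $r\ge1/\delta$ completes the proof. ∎
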